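\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Unconstrained support points stay in an affine hull but can leave a thin slab}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Support points summarize a distribution by $m$ equally weighted points that minimize the energy distance.
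They can violate convex constraints satisfied by the data, and we determine how far this failure extends to linear equality constraints.
Global minimizers always lie in the affine hull of the support.
If a distribution with first moment at most one has small mean distance $\varepsilon$ from a $k$-dimensional affine subspace, then for fixed $m$ they lie within $O(\varepsilon^{1/\kappa})$ of it.
Here $\kappa$ is the largest integer not exceeding $k+1$ that is congruent to $1$ or $2$ modulo $4$.
We construct distributions in slabs of width $\varepsilon$ that attain this order, for every $k\ge1$ and every sufficiently large fixed $m$.
In the plane, eight atoms and three representatives give an escape of order $\sqrt\varepsilon$, so no fixed dilate of the convex hull always contains the support points.
For each $m\ge2$, the closed convex constraints that are always respected are exactly the affine subspaces and those contained in a line.
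\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
The support points of a distribution are the equally weighted representatives closest to it in energy distance \citep{MakJoseph2018}.
As their number grows they converge weakly to the distribution \citep{FornasierHutter2016}, and sharp rates are known for Ahlfors regular targets \citep{ColasantoEtAl2026}.
Such results do not locate the individual points.
For the singular Riesz kernels $|x|^{-s}$, $d-2\le s<d$, a maximum principle confines minimizers to the support of the equilibrium measure \citep{PetracheSerfaty2017}.
For the energy distance, \citet{Li2026} showed that two support points of three planar observations need not both lie in their convex hull.

Data often satisfy linear equations as well as inequalities.
Proportions sum to one, correlation matrices have unit diagonal, and strongly collinear variables obey a linear relation up to a small error.
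We ask whether the counterexample of \citet{Li2026} can be strengthened so that support points violate such relations, and by how much.
Orthogonal projection onto the constraint does not settle the question, since it shortens the repulsive distances in the objective along with the attractive ones.

We show that exact linear equations are always inherited by global minimizers, whereas approximate ones can deteriorate greatly.
Fix the number $m$ of representatives, and suppose that data of unit scale lie within $\varepsilon$ of a $k$-dimensional affine subspace.
Then the support points lie within $O(\varepsilon^{1/\kappa})$ of that subspace, where
\begin{equation}
\kappa=\kappa(k)=\max\{j\le k+1:\ j\equiv1\text{ or }2\pmod 4\}.
\label{eq:kappa}
\end{equation}
For $k=1,2,3,\ldots$, this sequence begins $2,2,2,5,6,6,6,9,10,10,10$.
Our main construction shows that the exponent is best possible for every $k$, provided $m\ge m_0(k)$; one can take $m_0(k)=3$ for $k\le3$.
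We also classify the closed convex constraints that support points always respect.

Let $P$ be a probability measure on $\R^d$ with finite first moment, let $Y\sim P$, and let $|\cdot|$ be the Euclidean norm.
For $\bm x=(x_1,\ldots,x_m)\in(\R^d)^m$, put
\[
J_P(\bm x)=\frac2m\sum_i\E|x_i-Y|-\frac1{m^2}\sum_{i,j}|x_i-x_j|,
\qquad V_m(P)=\inf_{\bm x}J_P(\bm x).
\]
A \emph{minimizer} always means a global one.
By \citet[Lemma~2.3 and its proof]{Li2026}, minimizers exist, and
\begin{equation}
|J_P(\bm x)-J_Q(\bm x)|\le2W_1(P,Q),\qquad
J_P(\bm x)\ge\frac2{m^2}\sum_i|x_i|-2\E|Y|,
\label{eq:basic}
\end{equation}
where $W_1$ is the Wasserstein distance.
For $d=1$, a sorted tuple is a minimizer exactly when each $x_i$ is a $(2i-1)/(2m)$-quantile of $P$ \citep[Proposition~2.1]{Li2026}.

It is convenient to give each representative mass one.
For a signed measure $\mu$ with finite mass and first absolute moment, and a tuple of any length, write
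\[
U_\mu(x)=\int|x-y|\,d\mu(y),\qquad
\cJ_\mu(\bm x)=2\sum_iU_\mu(x_i)-\sum_{i,j}|x_i-x_j|,\qquad
\cE(\mu)=-\int U_\mu\,d\mu.
\]
We call $U_\mu$ the potential of $\mu$ and identify densities with measures.
Then $\cJ_{mP}=m^2J_P$, and expanding the quadratic term gives
\begin{equation}
\cJ_\mu(\bm x)-\cJ_\mu(\bm y)=\cE(\tau)+2\int\Bigl(U_\mu-\sum_i|\cdot-y_i|\Bigr)d\tau,
\qquad \tau=\sum_i(\delta_{x_i}-\delta_{y_i}).
\label{eq:expand}
\end{equation}
Throughout, $\theta$ is uniform on the unit sphere, so that
\begin{equation}
|x|=\E|\theta\cdot x|\,/\,\E|\theta_1|.
\label{eq:slice}
\end{equation}
Open balls are denoted by $B(x,t)$ and $B_t=B(0,t)$.
The positive constants $c,C$ may change from line to line.
The period four in \eqref{eq:kappa} comes from the sign in the classical identity
\begin{equation}
\Delta^{(k+1)/2}|x|=(-1)^{(k-1)/2}c_k\,\delta_0\quad\text{in }\R^k,\qquad k\text{ odd},\ c_k>0,
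\label{eq:fundamental}
\end{equation}
and from its nonlocal counterpart for even $k$.

\section{Containment and sharp examples}
We begin with the limit that any counterexample must respect.

\begin{theorem}[Containment near an affine subspace]
\label{thm:upper}
Let $\E|Y|\le1$, let $L\subseteq\R^d$ be an affine subspace of dimension $k\ge1$, and put $\varepsilon=\E\dist(Y,L)$.
If $J_P(\bm x)\le V_m(P)+a$ and $4\varepsilon+a\le1$, then
\[
\max_i\dist(x_i,L)\le C(4\varepsilon+a)^{1/\kappa(k)},
\]
where $C$ depends only on $k$ and $m$.
In particular, for every $P$ with finite first moment, all points of every minimizer lie in the affine hull of the support.
\end{theorem}

The proof uses a random oblique projection that preserves every distance in expectation.
Let $T=X/S$, where $X$ is standard normal in $\R^k$ and $S$ is an independent chi variable with $k+1$ degrees of freedom.
This Student vector has density
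\[
p(w)=c\,(1+|w|^2)^{-(2k+1)/2}.
\]
The next identity is the analogue, for the kernel $|x|$, of the weak balayage of a point charge onto a hyperplane \citep[Section~3.4]{DragnevEtAl2021}.
We apply it with the same $T$ for all representatives.

\begin{lemma}[Oblique projection]
\label{lem:oblique}
For $u\in\R^k$ and $b\in\R$, we have $\E|u+bT|=\sqrt{|u|^2+b^2}$.
Hence, if $P$ is supported in $\R^k\times\{0\}$ and $x_i=(u_i,b_i)$, then
\begin{equation}
J_P(\bm x)=\E J_P(u_1+b_1T,\ldots,u_m+b_mT).
\label{eq:oblique}
\end{equation}
\end{lemma}
\begin{proof}
Write a standard normal vector in $\R^{k+1}$ as $(R\theta,N)$, where $R$ is a chi variable with $k$ degrees of freedom.
Then $\sqrt{|u|^2+b^2}=c\,\E\bigl[R\,|\theta\cdot u+bN/R|\bigr]$.
Absorbing the factor $R$ into its density turns $R$ into $S$.
Given $\theta$, the variable $\theta\cdot T$ has the law of $N/S$.
By \eqref{eq:slice}, $\sqrt{|u|^2+b^2}$ is therefore a constant multiple of $\E|u+bT|$, and $b=0$ shows that the constant is one.
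Applying this to each distance in $J_P$ gives \eqref{eq:oblique}.
\end{proof}

This lemma yields the exponent $1/(k+1)$.
The improvement for $k\equiv2,3\pmod4$ needs a growth estimate.

\begin{lemma}[Growth with finitely many singularities]
\label{lem:growth}
Let $k\ge3$ be odd.
Let $G\ge0$ be continuous on $\R^k$, with $\Delta^{(k+1)/2}G\le0$ in the sense of distributions outside a set $Z$ of at most $M$ points.
Then, for $0<r\le R$,
\[
\inf_{|w|\ge R/2}G(w)\le C(k,M)\,(R/r)^{k-1}\,r^{-k}\int_{B_{2r}}G.
\]
\end{lemma}
\begin{proof}
We first show that if $t'\ge2t$ and the annulus $t\le|w-w_0|\le t'$ misses $Z$, then
\begin{equation}
\operatorname*{mean}_{|w-w_0|=t'}G\le C(t'/t)^{k-1}\operatorname*{mean}_{t\le|w-w_0|\le2t}G.
\label{eq:annulus}
\end{equation}
We may take $w_0=0$ and $t=1$, and assume by mollification that $G$ is smooth.
Let $f(v)$ be its mean on the sphere of radius $e^v$, and put $v'=\log t'$.
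The radial form of the Laplacian gives $Q(\partial_v)f\le0$ on $[0,v']$, where
\[
Q(s)=\prod_{j=0}^{(k-1)/2}(s-2j)(s-2j+k-2).
\]
The roots of $Q$ are real and distinct, and the largest is $k-1$.
Let $F\ge0$ be the convolution of the functions $e^{sv}\bm1_{v\ge0}$ over these roots $s$.
It is a fundamental solution of $Q(\partial_v)$, and it and its derivatives are $O(e^{(k-1)v})$ for $v>0$.
Take a smooth step $\zeta$ increasing from $0$ to $1$, with $\zeta'$ compactly supported in $(0,\log2)$.
Then
\[
f(v')=\int_0^{v'}F(v'-v)\,Q(\partial_v)(\zeta f)(v)\,dv.
\]
The term $\zeta\,Q(\partial_v)f$ makes a nonpositive contribution.
Every other term contains a derivative of $\zeta$, and integration by parts bounds it by $Ce^{(k-1)v'}\int_0^{\log2}f$.
This proves \eqref{eq:annulus}.
Using inner radius $t/2$ and integrating over the outer radius, we obtain
\begin{equation}
\int_{B(w_0,3t)}G\le C\int_{B(w_0,t)}G\qquad\text{if }\dist(w_0,Z)>3t.
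\label{eq:doubling}
\end{equation}

There are $\vartheta=\vartheta(k,M)\in(0,1/8)$ and a unit vector $u$ such that $\dist(tu,Z)\ge4\vartheta t$ for all $t>0$, since $M$ sufficiently small caps cannot cover the sphere.
Let $b(t)$ be the mean of $G$ over $B(tu,\vartheta t)$.
Applying \eqref{eq:doubling} along a chain of balls centred on this ray gives $b(t')\le Cb(t)$ for $t\le t'\le9t$.

Suppose next that $t'\ge9t$ and that $\{t/2\le|w|\le2t'\}$ misses $Z$.
Chains of balls of radius $\vartheta t$ bound the mean of $G$ over $\{t\le|w|\le2t\}$ by $Cb(t)$.
Then \eqref{eq:annulus} gives $b(t')\le C(t'/t)^{k-1}b(t)$.
The numbers $|z|/3$ and $3|z|$, $z\in Z$, cut $[r,R]$ into at most $2M+1$ intervals, and one of these two estimates applies on each.
Thus $b(R)\le C(R/r)^{k-1}b(r)$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace $P$ by its orthogonal projection onto $L$, and move the origin to its projection onto $L$.
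We still have $\E|Y|\le1$, and \eqref{eq:basic} gives $J_P(\bm x)-V_m(P)\le\gamma:=4\varepsilon+a$.
By \eqref{eq:oblique}, adding a coordinate to the ambient space does not change $V_m(P)$.
If $k\equiv2\pmod4$, we may therefore replace $L$ by $L\times\R\subseteq\R^{d+1}$, which changes neither $\kappa$ nor the distances $\dist(x_i,L)$.
So assume $k\not\equiv2\pmod4$.

Let $x_1$ be a point farthest from $L$, and suppose $x_1\notin L$.
If $d>k+1$, apply \eqref{eq:oblique} to a hyperplane containing $L$ and $x_1$.
Some realization moves the configuration into that hyperplane without increasing $J_P$, and it fixes $x_1$.
Repeating this step, we may assume $d=k+1$ and $L=\R^k\times\{0\}$.

Write $x_i=(u_i,rb_i)$ with $r>0$ and $\max_i|b_i|=1$, and define
\[
G(w)=J_P(u_1+b_1w,\ldots,u_m+b_mw)-V_m(P)\ge0,\qquad w\in\R^k.
\]
Then $\E G(rT)\le\gamma$.
Since $V_m(P)\le J_P(\bm0)\le2$, \eqref{eq:basic} shows that every configuration $\bm x'$ has objective error at least $2m^{-2}\sum_i|x_i'|-4$.
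Hence $r$ and all $|u_i|$ are at most $5m^2/2$, and $G(w)\ge1$ for $|w|\ge5m^2$.
It follows that
\[
\gamma\ge\Prb\{|T|\ge5m^2/r\}\ge c\,(r/m^2)^{k+1}.
\]
This settles $k\equiv0,1\pmod4$.

Now let $k\equiv3\pmod4$.
As a function of $w$, each attractive term of $G$ is constant or is the potential of a positive measure.
Each repulsive term is constant or is a multiple of the distance to a single point.
By \eqref{eq:fundamental}, Lemma~\ref{lem:growth} applies with $M=m^2$.
Taking $R=10m^2$ and noting that $p$ is bounded below on $B_2$, we get $\gamma\ge cr^{-k}\int_{B_{2r}}G\ge cr^{k-1}$, as required.

The last assertion follows by rescaling and taking $\varepsilon=a=0$.
For a point mass, first restrict to a line through it and then use the quantile formula.
\end{proof}

The next theorem shows that the exponent cannot be improved, even if all the data are within $\varepsilon$ of the subspace.

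\begin{theorem}[Escape from a thin slab]
\label{thm:lower}
For each $k\ge1$ there is an integer $m_0(k)$, with $m_0(k)=3$ for $k\le3$, such that the following holds for every $m\ge m_0(k)$ and some $c=c(k,m)>0$.
For all sufficiently small $\varepsilon>0$, there is a distribution $P$ on $\R^k\times[0,\varepsilon]$ with $\E|Y|\le1$ for which every minimizer has a point with last coordinate at least $c\,\varepsilon^{1/\kappa(k)}$.
\end{theorem}

The examples have two components.
A cluster of size $\varepsilon$ rewards a vertical departure by an amount of order $\varepsilon$, and a background measure charges only $O(r^{k+1})$ for a departure to height $r$.
We start with the cluster.
Let $e_1$ and $e_0$ be the first and last coordinate vectors of $\R^{k+1}$, and set
\[
\lambda=\tfrac23(\delta_0+\delta_{e_1})+\tfrac13(\delta_{e_0}+\delta_{e_1+e_0}),\qquad
H(\bm z)=\cJ_\lambda(z_1,z_2,z_3).
\]
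There are three representatives here, but $\lambda$ has mass two.
As in \citet[Example~2.2]{Li2026}, we analyse the objective through its projections onto lines.

\begin{lemma}[A cluster with one direction of escape]
\label{lem:cluster}
The infimum $H_*$ of $H$ is finite and equals $\lim_{t\to\infty}H(0,e_1,te_0)$.
There is $\alpha>0$ such that $H(\bm z)\le H_*+5\alpha$ and $|z_i|\ge1/\alpha$ together imply $z_i\cdot e_0\ge|z_i|/2$.
\end{lemma}
\begin{proof}
Let $\lambda_\theta$ be the image of $\lambda$ under $x\mapsto\theta\cdot x$, and let $t_1\le t_2\le t_3$ be the ordered values of $\theta\cdot z_i$.
By \eqref{eq:slice}, $H=\E H_\theta/\E|\theta_1|$, where
\[
H_\theta=2\sum_i\int|t_i-s|\,d\lambda_\theta(s)-4(t_3-t_1)
=2\int|t_2-s|\,d\lambda_\theta(s)+4\int\dist(s,[t_1,t_3])\,d\lambda_\theta(s).
\]
Thus $H_\theta$ attains its minimum $h_\theta$ exactly when $t_2$ is a median of $\lambda_\theta$ and $[t_1,t_3]$ contains its support.
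For $\bm z=(0,e_1,te_0)$, $\theta\cdot e_0>0$ and large $t$, both conditions hold.
Indeed, $t_2=\max(0,\theta_1)$ has mass at most $1$ strictly below it and at most $2/3$ strictly above it.
Also $H_{-\theta}=H_\theta$, and $H_\theta$ is bounded uniformly in $t$ and $\theta$.
Dominated convergence proves the first assertion, with $H_*=\E h_\theta/\E|\theta_1|$.

If the second assertion fails, there are triples $\bm z^n$ with $H(\bm z^n)\to H_*$, $|z_3^n|\to\infty$ and $z_3^n/|z_3^n|\to u\ne e_0$.
Pass to a subsequence along which $H_\theta(\bm z^n)\to h_\theta$ for almost every $\theta$, and each point either converges or tends to infinity with a limiting direction.
For $\theta$ near $e_0$, the unique median of $\lambda_\theta$ is $\theta\cdot e_1$ if $\theta_1>0$, and $0$ if $\theta_1<0$.
For almost every such $\theta$, it must be the projection of a finite limit point.
Hence both $e_1$ and $0$ are finite limit points, and they are the limits of $z_1^n$ and $z_2^n$ in some order.

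When $\theta\cdot e_0>0$, the support of $\lambda_\theta$ extends strictly above the projections of these two limits.
So $\theta\cdot u\ge0$ for almost every such $\theta$.
This forces $u=e_0$, a contradiction.
\end{proof}

We now specify the background.
Let $\rho$ be a finite signed measure on $\R^k$ with mass one and finite first absolute moment.
Let $\bm y=(y_4,\ldots,y_m)$ be a possibly empty tuple of nonzero points with $\rho+\sum_j\delta_{y_j}\ge0$, and put $\mu_0=2\delta_0+\rho+\sum_j\delta_{y_j}$.
We call $(\rho,\bm y)$ a \emph{flat well of size $m$} if the following conditions hold.
\begin{enumerate}
\item[(W1)] The potential $U_\rho$ attains its minimum over $\R^k$ at every point of some ball $B_\ell$.
\item[(W2)] Up to order, every minimizer of $\cJ_{\mu_0}$ on $(\R^k)^m$ has the form $(\bm z,\bm y)$, where none of $z_1,z_2,z_3$ is among the $y_j$.
For each such minimizer, there is $c>0$ with $\cJ_{\mu_0}(\bm z,\bm x)-\cJ_{\mu_0}(\bm z,\bm y)\ge c\sum_j|x_j-y_j|$ for all $\bm x\in(\R^k)^{m-3}$ near $\bm y$.
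\end{enumerate}

\begin{proposition}[Escape from a flat well]
\label{prop:escape}
If $\R^k$ has a flat well of size $m$, then the conclusion of Theorem~\ref{thm:lower} holds for this $k$ and $m$ with exponent $1/(k+1)$.
\end{proposition}
\begin{proof}
Let $\lambda_\varepsilon$ be the image of $\lambda$ under $x\mapsto\varepsilon x$.
With $\alpha$ from Lemma~\ref{lem:cluster} and a small constant $\beta>0$, set
\begin{equation}
r=\beta\varepsilon^{1/(k+1)},\qquad
\mu_\varepsilon=\rho+\sum_j\delta_{y_j}+\lambda_\varepsilon
+\frac{\alpha\varepsilon}{2r}\bigl(\delta_{re_1}+\delta_{-re_1}-2\delta_0\bigr).
\label{eq:example}
\end{equation}
Since $\varepsilon/r\to0$, this is a positive measure of mass $m$ on $\R^k\times[0,\varepsilon]$ for small $\varepsilon$.

We first show that, for small $\varepsilon$, every minimizer contains the tuple $\bm y$.
Take minimizers along any sequence $\varepsilon_n\to0$.
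By \eqref{eq:basic}, a subsequence converges to a minimizer for $\mu_0$.
By Theorem~\ref{thm:upper} and (W2), we can reorder and write it as $(\bm z^n,\bm x^n)\to(\bm z,\bm y)$ with $\bm z\in(\R^k)^3$.
For $x_j=(u_j,b_j)\in\R^{k+1}$ near $y_j$, \eqref{eq:oblique}, the minimality of $(\bm z,\bm y)$ and (W2) give
\[
\cJ_{\mu_0}(\bm z,\bm x)-\cJ_{\mu_0}(\bm z,\bm y)
\ge c\sum_j\E\bigl[\bm1_{|T|\le1}|u_j+b_jT-y_j|\bigr]\ge c'\sum_j|x_j-y_j|.
\]
The measure $\mu_{\varepsilon_n}-\mu_0$ has mass zero, bounded variation and support shrinking to the origin.
Neither the origin nor any $z_i$ is among the $y_j$.
So the gradient of $\cJ_{\mu_{\varepsilon_n}}(\bm z^n,\cdot)-\cJ_{\mu_0}(\bm z,\cdot)$ tends to zero uniformly near $\bm y$.
Hence $\bm x^n=\bm y$ for large $n$, which proves the claim.

Let $G=U_\rho-U_\rho(0)$, regarded as a function on $\R^{k+1}$.
It is Lipschitz, and Lemma~\ref{lem:oblique} gives $G(u,b)=\E G(u+bT,0)$.
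By (W1),
\begin{equation}
G\ge0,\qquad G(te_0)\le C\,\E\bigl[t|T|\bm1_{t|T|\ge\ell}\bigr]\le Ct^{k+1}\quad(t>0).
\label{eq:cheap}
\end{equation}
Put $\psi(x)=\frac12(|x-e_1|+|x+e_1|)-|x|\ge\max(0,1-|x|)$.
Up to an additive constant, $\varepsilon^{-1}\cJ_{\mu_\varepsilon}(\bm z,\bm y)$ equals
\[
H(\bm z/\varepsilon)+2\alpha\sum_{i=1}^3\psi(z_i/r)+\frac2\varepsilon\sum_{i=1}^3G(z_i).
\]
At $\bm z=(0,\varepsilon e_1,re_0)$, this is at most $H_*+2(1+\sqrt2)\alpha+2C\beta^{k+1}+o(1)$.
Fix $\beta$ so small that this bound is eventually below $H_*+5\alpha$.

Every minimizing triple then satisfies $H(\bm z/\varepsilon)\le H_*+5\alpha$ and $\sum_i\psi(z_i/r)\le5/2$.
The second inequality gives $|z_i|\ge r/6$ for some $i$.
Since $r/\varepsilon\to\infty$, the first inequality and Lemma~\ref{lem:cluster} give $z_i\cdot e_0\ge r/12$.
Finally, the first moments of $\mu_\varepsilon/m$ are bounded, so a fixed contraction makes them at most one.
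\end{proof}

In dimension one a flat well is easy to find.

\begin{example}[Eight atoms in a planar strip]
\label{ex:plane}
Let $k=1$, $m\ge3$, $\rho=\frac12(\delta_{-1}+\delta_1)$ and $y_4=\cdots=y_m=2$.
Then (W1) holds with $\ell=1$.
By the quantile formula, a minimizer for $\mu_0$ has three points in $[-1,1]$ and all the others at $2$.
When the latter are moved slightly, the integrand in \eqref{eq:expand} is constant on the support of $\tau$.
The triangle inequality gives $\cE(\tau)\ge2\sum_j|x_j-2|$, which proves (W2).

For $m=3$, \eqref{eq:example} therefore gives a distribution with eight atoms in $[-1,1]\times[0,\varepsilon]$ such that every optimal triple reaches height $c\sqrt\varepsilon$.
A dilate of the convex hull about one of its points needs a factor of order at least $\varepsilon^{-1/2}$ to contain that triple.
\end{example}

\section{Flat wells in higher dimensions}
The remaining cases of Theorem~\ref{thm:lower} rest on the following existence result.

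\begin{proposition}[Existence of flat wells]
\label{prop:wells}
If $k\ge4$ and $k\equiv0$ or $1\pmod4$, then $\R^k$ has a flat well of every sufficiently large size.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The integer $k'=\kappa(k)-1\le k$ either equals $1$ or satisfies the hypothesis of Proposition~\ref{prop:wells}.
Together with Example~\ref{ex:plane} and Proposition~\ref{prop:escape}, this gives the required distributions in $\R^{k'}\times\R$.
By Theorem~\ref{thm:upper}, embedding this space in $\R^k\times\R$ does not change their minimizers.
\end{proof}

To prove Proposition~\ref{prop:wells}, we first construct a signed measure with a flat potential.
We then move its negative part onto a fine lattice, where it can be subtracted from unit atoms that each retain a representative.
In this section all functions are on $\R^k$, and $\|f\|$ denotes the $C^{k+2}$ norm.

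The first lemma bounds the cost of moving representatives off the lattice.
Lower bounds of this kind for separated point masses go back to \citet{Alexander1990}.

\begin{lemma}[Cost of moving unit masses]
\label{lem:pin}
Let $\tau=\sum_{i=1}^n(\delta_{x_i}-\delta_{y_i})$.
The following bounds hold with constants depending only on $k$.
\begin{enumerate}
\item[(a)] If $f\in C_c^\infty(B_8)$, then $|\int f\,d\tau|\le C\|f\|\,\cE(\tau)$.
\item[(b)] If all $y_i$ lie in $h\mathbb Z^k$, then $\sum_i\min(|x_i-y_i|,h/2)\le C\cE(\tau)$ after some relabelling of the $x_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $F_\theta(s)=\tau\{x:\theta\cdot x\le s\}$.
By \eqref{eq:slice}, $\cE(\tau)=c\,\E\int F_\theta^2$; see \citet{BaringhausFranz2004}.
Since $F_\theta$ is integer valued, $|\widehat\tau(t\theta)|\le t\int|F_\theta|\le t\int F_\theta^2$ for $t>0$.
Combine this with $|\widehat f(t\theta)|\le C\|f\|(1+t)^{-k-2}$ and integrate in polar coordinates.

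(b) Take a smooth radial $\phi\ge0$ supported in $B_{1/2}$ with $\int\phi^2=1$.
Let $\Phi=\phi*\phi$ and $\phi_t=t^{-k/2}\phi(\cdot/t)$.
Then $0\le\Phi\le1=\Phi(0)$, $\Phi$ vanishes outside $B_1$, and scaling gives $|x|=c\int_0^\infty(1-\Phi(x/t))\,dt$.
Hence
\[
\cE(\tau)=c\int_0^\infty\|\tau*\phi_t\|_{L^2}^2\,dt.
\]
For a lattice site $y$, let $n_y$ be its multiplicity among the $y_i$, and let $N_y(t)$ count the $x_i$ in $B(y,t)$.
For $t\le h/2$, the functions $\phi_t(\cdot-y)$ are orthonormal, and their inner products with $\tau*\phi_t$ are at most $N_y(t)-n_y$.
Bessel's inequality and integrality give $\|\tau*\phi_t\|_{L^2}^2\ge\sum_y(n_y-N_y(t))_+$.

Match the copies of each $y$ to the nearest $x_i$ in $B(y,h/2)$ until either supply is exhausted, and match the remaining points arbitrarily.
For $t\le h/2$, at most $\sum_y(n_y-N_y(t))_+$ pairs have length at least $t$.
Integration over $0<t<h/2$ proves the claim.
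\end{proof}

The second lemma supplies nonnegative potentials whose density is negative only near the unit ball, where they nearly vanish.
Write $\sigma=h^{(k-3)/2}$.
The hypothesis $k\ge4$ ensures that $\sigma\to0$ as $h\to0$.

\begin{lemma}[Barrier potentials]
\label{lem:barrier}
Let $k\ge4$ and $0<h<1$.
There is a signed density $\nu_h$ of integral one, vanishing outside $B_{1+h}$, such that $A_h=U_{p-\nu_h}$ is smooth and nonnegative.
Moreover, uniformly in $h$:
\begin{enumerate}
\item[(a)] $|\nu_h|\le C\sigma h^{-k}$;
\item[(b)] for each fixed $b>0$, $A_h=O(\sigma h)$ and $|\nabla A_h|=O(\sigma)$ on $B_{1+bh}$;
\item[(c)] the derivatives of $A_h$ of order $j\ge0$ are $O(|x|^{-1-j})$ for $|x|\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a function $f$ on $\R$, let $\cA f(x)=\E f(\theta\cdot x)/\E|\theta_1|$.
By \eqref{eq:slice}, a radial density with one-dimensional marginal $q$ has potential $\cA(|\cdot|*q)$.
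The function $\phi(t)=\E|t-T_1|-|t|$ is nonnegative, bounded and Lipschitz, and $|t|+\phi(t)$ is smooth.
Choose an even smooth cutoff $0\le\chi_h\le1$, equal to $1$ on $[-1,1]$ and to $0$ for $|t|\ge1+h$, with $\chi_h^{(j)}=O(h^{-j})$.
Then $\Psi=|t|+\chi_h\phi$ is smooth and equals $|t|$ for $|t|\ge1+h$.
So $q=\Psi''/2$ is even, has integral one, and satisfies $\Psi=|\cdot|*q$.

In odd dimension $n$, the classical radial density with marginal $q$ is
\[
\Bigl(-\frac1{2\pi t}\frac d{dt}\Bigr)^{(n-1)/2}q(t),\qquad t=|x|,
\]
as one checks by integrating out two coordinates at a time.
It is $O(1)$ for $t\le1$, is $O(h^{-(n+3)/2})$ for $1\le t\le1+h$, and vanishes beyond.
For odd $k$, take this density with $n=k$ as $\nu_h$.
For even $k$, take $n=k+1$ and integrate out one coordinate.
A line meets the shell $1\le t\le1+h$ in length $O(\sqrt h)$, so $|\nu_h|\le Ch^{-(k+3)/2}$ in both cases.
This is (a).

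We have $A_h=\cA((1-\chi_h)\phi)$, which is smooth and nonnegative.
For $|x|\le1+bh$, only directions with $|\theta\cdot x|>1$ contribute, and these have probability $O(h^{(k-1)/2})$.
The integrand is $O(1)$ and its derivative is $O(1/h)$, which gives (b).
For $|x|\ge3$, Lemma~\ref{lem:oblique} gives
\[
A_h(x)=\sqrt{1+|x|^2}-|x|-\frac c{|x|}\int_{-2}^2\chi_h(t)\phi(t)\Bigl(1-\frac{t^2}{|x|^2}\Bigr)^{(k-3)/2}dt,
\]
and (c) follows by differentiation.
\end{proof}

We also need to prescribe potentials.
Away from the origin, the Fourier transform of $|x|$ is a negative multiple of $|\xi|^{-k-1}$.
Let $\cD$ be the inverse Fourier multiplier, which has the form $-c|\xi|^{k+1}$.
For $f\in C_c^\infty(B_8)$,
\begin{equation}
U_{\cD f}=f,\qquad\int\cD f=0,\qquad|\cD f|\le C\|f\|\,p.
\label{eq:inverse}
\end{equation}
If $k\equiv1\pmod4$, then $\cD=c\Delta^{(k+1)/2}$ is local and $\cD U_\mu=\mu$, by \eqref{eq:fundamental}.
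If $k\equiv0\pmod4$, then $\cD=-c(-\Delta)^{1/2}\Delta^{k/2}$.
The operator $-(-\Delta)^{1/2}$ has off-diagonal kernel $c|x-y|^{-k-1}$, and $\Delta^{k/2}|x|^{-k-1}$ is a positive multiple of $|x|^{-2k-1}$.
In this case, therefore,
\begin{equation}
\cD f(x)=c\int\frac{f(y)}{|x-y|^{2k+1}}\,dy\quad\text{outside the support of }f,\qquad c>0,
\label{eq:tail}
\end{equation}
which also gives the decay in \eqref{eq:inverse}.

\begin{proof}[Proof of Proposition~\ref{prop:wells}]
Let $\varphi$ be a smooth radial probability density supported in $B_1$, so that $U_\varphi(x)\ge|x|$.
Let $0\le\chi\le1$ be smooth, equal to one on $B_2$ and supported in $B_3$.
We use constants $r_0\in(0,1/4)$ and $\ell\in(0,1/8)$ that depend only on $k$; their required sizes appear in Step~5.
All other parameters are fixed in the order in which they are chosen below, with $h$ last.

\emph{Step 1: a smooth signed measure with a flat potential.}
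Take $W\in C_c^\infty(B_4)$ with $W\ge0$, $W=0$ on $B_\ell$, and $W\ge3$ for $2\ell\le|x|\le3$.
Then $G_0=(1-\chi)U_\varphi+W$ satisfies
\begin{equation}
G_0\ge0,\qquad G_0=0\text{ on }B_\ell,\qquad G_0(x)\ge|x|-2\ell\text{ on }\R^k.
\label{eq:G0}
\end{equation}
It is the potential of the density $\rho_0=\varphi+\cD(W-\chi U_\varphi)$, which has integral one.

We choose $W$ so that $\rho_0$ can be negative only where $2\le|x|\le5$.
For even $k$, add to $W$ a large nonnegative bump supported in $3<|x|<4$.
By \eqref{eq:inverse} and \eqref{eq:tail}, this makes $\rho_0\ge p$ for $|x|\le2$ and for $|x|\ge5$.
For odd $k$, begin with a smooth radial function that is zero for $|x|\le\ell$ and positive elsewhere.
The radial inverse Laplacian $f\mapsto\int_0^tv^{1-k}\int_0^vs^{k-1}f(s)\,ds\,dv$ preserves these properties.
Apply it $(k+1)/2$ times, cut off between radii $3$ and $4$, and multiply by a large constant to obtain $W$.
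Then $\rho_0=\cD W\ge0$ on $B_2$, with strict inequality for $|x|>\ell$, and $\rho_0=0$ outside $B_4$.

In either case we can write $\rho_0=\rho_+-\rho_-$, with $\rho_\pm$ smooth and nonnegative, $\rho_-$ supported in $\Omega=\{3/2\le|x|\le6\}$, and
\begin{equation}
\rho_+\ge cp\quad\text{on }\R^k\text{ if $k$ is even, and on }\{1/2\le|x|\le1\}\text{ if $k$ is odd}.
\label{eq:reserve}
\end{equation}

\emph{Step 2: barriers around the negative part.}
Approximate $\rho_-$ in $W_1$ by a finite sum $\sum_lw_l\delta_{\xi_l}$ of the same mass, with $w_l>0$ and distinct $\xi_l\in\Omega$.
For small $\eta>0$, put
\[
\varphi_l=w_l\eta^{-k}\varphi\Bigl(\frac{\cdot-\xi_l}\eta\Bigr),\qquad
G_1=U_{\rho_+}-\sum_lU_{\varphi_l},\qquad u_1=G_1-|\cdot|+3\ell.
\]
A sufficiently fine approximation makes $G_1-G_0$ as small as we wish, both uniformly on $\R^k$ and in $C^{k+2}(B_1)$, for all small $\eta$.
In particular, $u_1\ge\ell/2$ by \eqref{eq:G0}.
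We also require the balls $B(\xi_l,3\eta)$ to be disjoint and contained in $\{1<|x|<7\}$.

For $K>0$, define
\[
\chi_l=\chi\Bigl(\frac{\cdot-\xi_l}\eta\Bigr),\qquad
v_l=KA_h\Bigl(\frac{\cdot-\xi_l}\eta\Bigr),\qquad
f_l=\chi_l\Bigl(u_1+\sum_{l'\ne l}v_{l'}\Bigr),\qquad
\widetilde f_l(x)=f_l(\xi_l+\eta x).
\]
We have $U_{\varphi_l}(\xi_l+\eta x)=w_l\eta U_\varphi(x)$, and the other terms of $u_1$ have uniformly bounded derivatives near $\xi_l$.
Together with Lemma~\ref{lem:barrier}(c), this gives $\|\widetilde f_l\|\le C(1+K\eta)$, with $C$ independent of $K$, $\eta$ and $h$.
By \eqref{eq:inverse}, we can take first $K$ large and then $\eta$ small so that $|\cD\widetilde f_l|\le Kp$ for all $l$ and $h$.
Lemma~\ref{lem:barrier}(c) also makes $\sum_lv_l$ as small as we wish in $C^{k+2}(B_1)$ when $\eta$ is small.
Fix such $K$ and $\eta$.
Constants in Steps~2--4 may now depend on everything except $h$.

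The function $v_l-f_l$ is the potential of the density $\eta^{-k-1}(Kp-\cD\widetilde f_l-K\nu_h)((\cdot-\xi_l)/\eta)$, which has integral zero.
Consequently,
\[
G_2:=G_1+\sum_l(v_l-f_l)=U_{\widetilde\rho-\omega},\qquad
\omega=\sum_l\Bigl[\varphi_l+K\eta^{-k-1}\nu_h\Bigl(\frac{\cdot-\xi_l}\eta\Bigr)\Bigr],
\]
where $\rho_+\le\widetilde\rho\le Cp$ and $\widetilde\rho-\omega$ has integral one.
The density $\omega$ vanishes outside the balls $B(\xi_l,(1+h)\eta)$, and $|\omega|\le C\sigma h^{-k}$.
Furthermore,
\[
u_2:=G_2-|\cdot|+3\ell=\Bigl(1-\sum_l\chi_l\Bigr)u_1+\sum_l\Bigl(1-\sum_{l'\ne l}\chi_{l'}\Bigr)v_l
\]
satisfies
\begin{equation}
u_2\ge0\text{ on }\R^k,\qquad u_2\ge\ell/2\text{ on }B_1,\qquad u_2=v_l\text{ on }B(\xi_l,2\eta).
\label{eq:u2}
\end{equation}

\emph{Step 3: discretization and exact flatness.}
Tile $\R^k$ by cubes of side $(k+1)h$ with vertices in $h\mathbb Z^k$.
Let $I_h$ be Lagrange interpolation on each cube, with nodes in $h\mathbb Z^k$ and degree $k+1$ in each variable.
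Define a signed measure $\omega_h$ by $\int f\,d\omega_h=\int(I_hf)\,\omega$.
It has the same mass as $\omega$, and its atoms have size $O(\sigma)$.
Its support is a finite set $\Lambda\subset h\mathbb Z^k$ contained in $\bigcup_lB(\xi_l,\eta+C_1h)$ for some constant $C_1$.

For $d_x(y)=|x-y|$, we have, with the gradient taken almost everywhere,
\[
|(d_x-I_hd_x)(y)|\le Ch\Bigl(1+\frac{|x-y|}h\Bigr)^{-k-1},\qquad
|\nabla_x(d_x-I_hd_x)(y)|\le C\Bigl(1+\frac{|x-y|}h\Bigr)^{-k-2}.
\]
When $|x-y|=O(h)$, these follow from the Lipschitz property of the distance.
Otherwise they follow from Taylor's theorem, since $I_h$ reproduces polynomials of degree $k+1$.
Integrating against $\omega$ shows that $R_h=U_\omega-U_{\omega_h}$ is $O(\sigma h)$ and has Lipschitz constant $O(\sigma)$.
On $B_1$, which is at a positive distance from the cubes involved, the same Taylor estimate shows that its $C^{k+2}$ norm is $O(\sigma h^2)$.

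Now set
\[
f=\chi(4\,\cdot)\,(G_2+R_h-G_0),\qquad \rho=\widetilde\rho-\cD f-\omega_h.
\]
Then $\rho$ has mass one and finite first absolute moment, and $U_\rho=G_2+R_h-f$ equals $G_0$ on $B_{1/2}$.
The choices above make $\|f\|$ smaller than any threshold fixed after Step~1.
We may thus assume that $|f|\le\ell/2$, and that $|\cD f|\le\rho_+$ on the region in \eqref{eq:reserve}.
For even $k$, this gives $\widetilde\rho-\cD f\ge0$ everywhere.
For odd $k$ the same conclusion follows from locality: $\cD f=0$ outside $B_{3/4}$, and $\rho=\cD G_0=\rho_0\ge0$ on $B_{1/2}$.

For any $m\ge|\Lambda|+3$, let $y_4,\ldots,y_m$ be points of $\Lambda$ that include each of its points at least once.
For small $h$, the atoms of $\omega_h$ have size less than one, so $\rho+\sum_j\delta_{y_j}\ge0$.

\emph{Step 4: a minorant with equality on the lattice.}
Let $u=U_\rho-|\cdot|+3\ell=u_2-f+R_h$.
Take cutoffs $0\le\zeta_l\le1$, equal to one on $B(\xi_l,\eta+C_1h)$ and zero outside $B(\xi_l,\eta+2C_1h)$, with Lipschitz constant $O(1/h)$.
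Put $g=R_h+\sum_l\zeta_lv_l$.
For small $h$, \eqref{eq:u2} gives
\begin{equation}
u\ge g\text{ on }\R^k,\qquad u=g\text{ on }\Lambda,\qquad u(0)=3\ell.
\label{eq:minorant}
\end{equation}
By Lemma~\ref{lem:barrier}(b), $g$ is $O(\sigma h)$ and has Lipschitz constant $O(\sigma)$.
Hence $|g(x)-g(y)|\le C\sigma\min(|x-y|,h/2)$.
By Lemma~\ref{lem:pin}(b), we can fix $h$ so small that
\begin{equation}
|g|\le\ell,\qquad\Bigl|\int g\,d\tau\Bigr|\le\tfrac18\cE(\tau)
\label{eq:absorb}
\end{equation}
for every $\tau$ as in that part of the lemma.
Outside $B_{1/2}$ we have $U_\rho\ge\frac12-4\ell>0$, and inside it $U_\rho=G_0$.
So \eqref{eq:G0} proves (W1).

\emph{Step 5: the global minimizers.}
Let $\bm x$ minimize $\cJ_{\mu_0}$, and put $\tau=\sum_i\delta_{x_i}-3\delta_0-\sum_j\delta_{y_j}$.
Comparing it with $(0,0,0,\bm y)$ and using \eqref{eq:expand}, \eqref{eq:minorant} and \eqref{eq:absorb}, we get
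\[
0\ge\cE(\tau)+2\int u\,d\tau\ge\cE(\tau)+2\int g\,d\tau-6\bigl(u(0)-g(0)\bigr)\ge\tfrac34\cE(\tau)-24\ell.
\]
If fewer than three of the $x_i$ lie in $B_{r_0}$, then Lemma~\ref{lem:pin}(a), applied to $\chi(3\,\cdot/r_0)$, gives $\cE(\tau)\ge c(k,r_0)$.
The choice $\ell<c(k,r_0)/32$ rules this out.

It remains to place the other representatives when $z_1,z_2,z_3\in B_{r_0}$ are given.
Let $s(x)=\sum_{i=1}^3(|x|-|x-z_i|+r_0)\ge0$.
Fix a smooth cutoff $0\le\zeta\le1$, equal to one for $1\le|x|\le7$ and supported in $1/2<|x|<8$.
Then $s\ge\zeta s$, with equality on $\Lambda$, and $\|\zeta s\|\le C(k)r_0$.
Choose $r_0$, depending only on $k$, so that Lemma~\ref{lem:pin}(a) gives $|\int\zeta s\,d\tau|\le\cE(\tau)/8$.
For any $\bm x=(x_4,\ldots,x_m)$ and $\tau=\sum_j(\delta_{x_j}-\delta_{y_j})$,
\[
\cJ_{\mu_0}(\bm z,\bm x)-\cJ_{\mu_0}(\bm z,\bm y)
=\cE(\tau)+2\int(u+s)\,d\tau
\ge\cE(\tau)+2\int(g+\zeta s)\,d\tau\ge\tfrac12\cE(\tau).
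\]
By Lemma~\ref{lem:pin}(b), the right-hand side is positive unless $\bm x$ is a permutation of $\bm y$.
It is at least $c\sum_j|x_j-y_j|$ when every $|x_j-y_j|<h/4$, since relabelling cannot then decrease the sum in that lemma.
This proves (W2).
\end{proof}

\section{Empirical consequences and inherited constraints}
We now return to data and to general convex constraints.
The argument of \citet[Theorem~3.1]{Li2026} carries the escape over to samples and to approximate minimizers.

\begin{corollary}[Escape for sampled data]
\label{cor:sample}
Fix $k$, $m$, $\varepsilon$, $c$ and $P$ as in Theorem~\ref{thm:lower}.
Let $P_N$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence from $P$, and let $a_N\to0$.
Almost surely, for all large $N$, every configuration with $J_{P_N}(\bm x)\le V_m(P_N)+a_N$ has a point with last coordinate above $\frac c2\varepsilon^{1/\kappa}$.
\end{corollary}
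\begin{proof}
By coercivity, $J_P$ attains its minimum over the closed set of configurations with no such point.
This minimum exceeds $V_m(P)$ by Theorem~\ref{thm:lower}.
The configurations in the statement satisfy $J_P(\bm x)-V_m(P)\le a_N+4W_1(P_N,P)$ by \eqref{eq:basic}.
This bound tends to zero almost surely, because $P$ has finite first moment.
\end{proof}

The dependence on the objective error $a$ in Theorem~\ref{thm:upper} is also sharp for $m\ge m_0(k)$.
For a flat well in dimension $\kappa-1$, the function $\cJ_{\mu_0}(\bm z,\bm y)$ equals, up to a constant,
\[
4\sum_i|z_i|-\sum_{i,j}|z_i-z_j|+2\sum_iG(z_i)\ge0.
\]
By (W2) and \eqref{eq:cheap}, the configuration $(0,0,te_0,\bm y)$ has objective error $O(t^\kappa)$, although one of its points is at distance $t$ from the subspace.

Combining exact containment with the planar examples identifies the constraints that may always be omitted.

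\begin{corollary}[Constraints that are always inherited]
\label{cor:classification}
Let $m\ge2$ and let $K\subseteq\R^d$ be nonempty, closed and convex.
Every minimizer lies in $K^m$, for every $P$ on $K$ with finite first moment, if and only if $K$ is an affine subspace or is contained in a line.
If neither condition holds and $m\ge3$, there is a finitely supported $P$ in the relative interior of $K$ for which every minimizer has a point outside $K$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper} and the quantile formula.
If neither condition holds, work in the affine hull of $K$, which has dimension at least two.
Take an interior point $q$ and a nearest boundary point $q'$.
The open ball $B(q,|q-q'|)$ lies in $K$, and its tangent hyperplane at $q'$ supports $K$.
Choose a plane through $q$ and $q'$.

For $m\ge3$, Example~\ref{ex:plane} gives a finitely supported planar distribution and a line that strictly separates its support from a point of every minimizer.
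For $m=2$, \citet[Example~2.2]{Li2026} gives three atoms and a minimizer with a point outside their hull, and hence such a line for that minimizer.
Place the example in the chosen plane, with this line in the tangent hyperplane and the support on the side of $q$.
Shrinking towards $q'$ brings the support into the open ball, while the opposite open half-plane remains outside $K$.
By Theorem~\ref{thm:upper}, the planar minimizers are exactly the minimizers in $\R^d$.
\end{proof}

The same reduction applies to matrices, for which \citet[Example~2.5]{Li2026} obtained one optimal pair containing an indefinite matrix.

\begin{example}[Nearly singular matrix data]
Map the eight atoms of Example~\ref{ex:plane} by $(s,t)\mapsto\operatorname{diag}(2+s,\,2\varepsilon-t)$.
This is an isometry for the Frobenius norm, and the resulting matrices have eigenvalues in $[\varepsilon,3]$.
By Theorem~\ref{thm:upper}, every optimal triple of symmetric matrices is diagonal.
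For small $\varepsilon$, every such triple therefore contains a matrix with an eigenvalue below $-c\sqrt\varepsilon$.
\end{example}

An exact linear equation never needs to be imposed on globally optimal support points, but a small tolerance around that equation may need to be.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact order of the worst violation for each fixed $m\ge m_0(k)$.
We have not estimated $m_0(k)$ for $k\ge4$, and we do not determine the best exponent for smaller $m$.

\end{document}
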